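\documentclass[10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Elastic Mass Preserving Registration on a Dark Background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elastic image registration with exact mass preservation needs strictly positive intensities, so a black background has to be lifted to some level $\delta>0$. We determine how the optimal elastic energy depends on this parameter. For piecewise constant planar images whose objects have disjoint simple contours, it behaves as $\delta\to0$ like exactly one of $1$, $\sqrt{\log(1/\delta)}$, $\log(1/\delta)$ and $1/\delta$. A finite criterion, involving only masses, areas and nesting, decides between the four cases. For binary images these are the respective costs of moving a disc, merging two discs, closing the hole of an annulus and splitting a disc.
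\end{abstract}

\maketitle

\section{Introduction}
Image registration asks for a deformation $\phi$ of a domain $\Omega$ that aligns a template image $T$ with a reference image $R$. When intensities represent densities of matter, the deformation should conserve mass. Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse \cite{W} impose this as a hard constraint and select the deformation by linear elasticity. In the plane their problem reads
\begin{equation}\label{P}
\begin{aligned}
\min &\quad \S(\phi-id),\qquad \S(u):=\int_\Omega \frac\mu4|\nabla u+\nabla u^\top|^2+\frac\lambda2(\nabla\cdot u)^2\,dx,\\
\text{subject to} &\quad \det(\nabla\phi)\,\rho_T\circ\phi=\rho_R\ \text{ in }\Omega,\qquad \phi=id\ \text{ on }\partial\Omega .
\end{aligned}\tag{P$_\delta$}
\end{equation}

The model contains no regularization parameter. However, the densities must be bounded away from zero, whereas medical images typically show objects on a black background. In the brain experiment of \cite{W} the intensities are therefore rescaled to $[\delta,1]$, with $\delta=0.03$ chosen for numerical stability. This amounts to setting
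\begin{equation}\label{eq:rho}
\rho_R=\delta+(1-\delta)R,\qquad \rho_T=\delta+(1-\delta)T .
\end{equation}
We ask for which pairs of images this parameter is harmless, in the sense that the optimal energy stays bounded as $\delta\to0$, and how fast the energy diverges otherwise.

Write $L:=\log(1/\delta)$. We show that exactly four orders occur, namely $1$, $\sqrt L$, $L$ and $1/\delta$. They arise as follows. An object can absorb background at bounded cost. To tear an object, a strip of width $\delta$ has to be stretched to unit width, which costs $1/\delta$. To create new background of area $\eps$, one blows up a tiny piece of an object, which costs $\eps L$. To close a seam while absorbing only an area $\eps$ of background costs $1/\eps$. If a seam has to be closed and there is no background to spare, the last two mechanisms compete and give $\min_\eps(\eps L+1/\eps)=2\sqrt L$.

Several lines of earlier work are related. The prescribed Jacobian equation with smooth positive data was solved by Dacorogna and Moser \cite{DM}. Piecewise linear versions are due to Kuperberg \cite{K} and Henriques and Pak \cite{HP}. Our Lemma~\ref{lem:moser} is Kuperberg's construction, arranged so that its Lipschitz constant does not depend on a lower bound for the data. Guerra, Koch and Lindberg \cite{GKL} study symmetry and uniqueness of energy minimizers with a prescribed radial Jacobian. The logarithmic price of a planar cavity is well known. It is reflected in M\"uller's $L\log L$ estimate \cite{Mu}, which we use, and it was analysed in detail for incompressible bodies by Henao and Serfaty \cite{HS}. A logarithmic divergence also appears in the Monge problem with gradient penalization \cite{DLS}. In the theory of normalizing flows, mismatched topology and regions of low density are known to force large bi-Lipschitz constants \cite{CCDD,VNRC}. To our knowledge, neither the classification below nor the rate $\sqrt L$ for this problem has appeared before.

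Section~\ref{sec:mf} contains the setting and the main theorem, and Section~\ref{sec:area} puts its criterion into combinatorial form. Lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Examples follow in Section~\ref{sec:ex} and concluding comments in Section~\ref{sec:concl}. Two explicit constructions are carried out in Appendix~\ref{app}.

\section{Mathematical formulation and main result}\label{sec:mf}
We fix $\mu>0$ and $\lambda\ge0$ and make the following assumptions.

\begin{ass}\label{ass1}
The domain $\Omega\subset\R^2$ is the interior of a simple closed polygon. Each of the sets $A,B\Subset\Omega$ is non-empty, equals the interior of its closure, and is bounded by finitely many disjoint simple closed polygons. The images $R,T\colon\R^2\to[0,\infty)$ are bounded Borel functions with $\{R>0\}=A$, $\{T>0\}=B$ and $\int R=\int T$. They differ on a set of positive measure.
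\end{ass}

\begin{ass}\label{ass2}
$R$ and $T$ are constant on the open triangles of a finite triangulation of $\overline\Omega$.
\end{ass}

This covers pixel images with a black frame, as long as no $2\times2$ block has its non-zero pixels exactly on a diagonal.

The components of $\Omega\setminus\partial A$ are the \emph{regions} of $R$. Those in $A$ are the \emph{objects} $A_i$, and the others are the \emph{background regions} $U$. For $T$ we write $B_j$ for the objects, $V$ for the background regions and $D$ for a region of either kind. With the densities \eqref{eq:rho}, let $\M_\delta$ be the set of all $\phi\in H^1(\Omega;\R^2)$ that satisfy the constraints in \eqref{P}, and put
\[
E(\delta):=\inf\nolimits_{\phi\in\M_\delta}\S(\phi-id).
\]

Homeomorphisms of a closed domain onto itself are always required to fix the boundary pointwise, and PL means finitely piecewise affine. A \emph{placement} is a PL homeomorphism $h$ of $\overline\Omega$ such that
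\begin{equation}\label{eq:place}
\int_{h^{-1}(D)}R\,dx=\int_D T\,dx\qquad\text{for every region $D$ of $T$}.
\end{equation}
In other words, $h$ puts each $A_i$ inside some $B_j$, and each $B_j$ receives its correct mass. We measure how far $h$ is from also matching areas by
\[
\omega(h):=\sum_D\big|\,|h^{-1}(D)|-|D|\,\big|,\qquad \omega_*:=\inf\{\omega(h):h\text{ is a placement}\}.
\]
If there is no placement, then $\omega_*=\infty$.

Throughout, $\delta$ is sufficiently small. The positive constants $c,C$ may depend on $\Omega,R,T,\mu,\lambda$, but not on $\delta$ or $\phi$, and $f\asymp g$ means $cg\le f\le Cg$.

\begin{Thm}\label{thm}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Then, as $\delta\to0$,
\[
E(\delta)\asymp
\begin{cases}
1 &\text{if $\omega_*=0$ and the infimum is attained},\\
\sqrt{\log(1/\delta)} &\text{if $\omega_*=0$ and the infimum is not attained},\\
\log(1/\delta) &\text{if $0<\omega_*<\infty$},\\
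1/\delta &\text{if $\omega_*=\infty$}.
\end{cases}
\]
The upper bounds are realized by bi-Lipschitz maps. The lower bounds remain valid if Assumption~\ref{ass2} is weakened to
\begin{equation}\label{eq:soft}
R\ge c\dist(\cdot,\partial A)^\alpha\quad\text{a.e.\ in $A$, for some }\alpha\ge0 .
\end{equation}
\end{Thm}

Condition \eqref{eq:soft} admits $C^1$ densities as in \cite{W}, so the divergence is not an artefact of sharp edges.

The proof has three parts: a combinatorial description of the cases, lower bounds, and matching constructions. We first collect the tools. Set $I=I(\phi):=\int_\Omega|\nabla\phi|^2dx$ and $J:=\det\nabla\phi$. If $\phi=id+u$ with $u\in H^1_0$, integration by parts gives
\begin{equation}\label{eq:korn}
\S(u)=\frac\mu2\|\nabla u\|_{L^2}^2+\frac{\mu+\lambda}2\|\nabla\cdot u\|_{L^2}^2,\qquad I(\phi)=\|\nabla u\|_{L^2}^2+2|\Omega|.
\end{equation}

\begin{Prop}\label{prop:sob}
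Let $\phi\in\M_\delta$ be extended by the identity outside $\Omega$.
\begin{enumerate}[\rm(i)]
\item $\phi$ is a homeomorphism and $\psi:=\phi^{-1}\in H^1_{\rm loc}$. Both maps preserve null sets, and for measurable $F\subset\Omega$
\begin{equation}\label{eq:cov}
\int_{\phi(F)}\rho_T=\int_F\rho_R,\qquad \int_{\phi(F)}|\nabla\psi|=\int_F|\nabla\phi| .
\end{equation}
\item $|\phi(x)-\phi(y)|^2\log(1/|x-y|)\le CI$ whenever $0<|x-y|<1$.
\item $\int_\Omega J\log(2+J/I)\,dx\le CI$.
\end{enumerate}
\end{Prop}

\begin{proof}
Since $J\ge c\delta$, the distortion $|\nabla\phi|^2/J$ is locally integrable. A non-constant planar $H^1_{\rm loc}$ map with this property is continuous, open and discrete \cite{IS}. As $\phi$ has degree one, it is a homeomorphism. Planar homeomorphisms with integrable distortion have inverses in $H^1_{\rm loc}$, and $H^1$ homeomorphisms preserve null sets \cite{HK}. Now \eqref{eq:cov} follows by a change of variables, using $|(\nabla\phi)^{-1}|J=|\nabla\phi|$.

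For $|x-y|<s<1$, the distance $|\phi(x)-\phi(y)|$ is at most the length of the image of the circle of radius $s$ about $x$. Squaring and integrating against $ds/s$ gives (ii).

By \cite{Mu}, planar maps with non-negative Jacobian and bounded $H^1$ norm have Jacobians bounded in $L\log L$ on compact subsets. We obtain (iii) by applying this to $\phi/\sqrt I$ on a disc containing $\overline\Omega$.
\end{proof}

Choose a test function $\zeta$ with $\int\zeta(T-R)\neq0$. The identity $(1-\delta)\int\zeta(T-R)=\int_\Omega(\zeta\circ\phi-\zeta)\rho_R$ shows that $\|u\|_{L^1}\ge c$. By \eqref{eq:korn} we therefore have
\begin{equation}\label{eq:red}
\S(\phi-id)\asymp I(\phi)\qquad\text{for }\phi\in\M_\delta .
\end{equation}

We also use the following classical facts of plane topology \cite{Mo,RS}.

\begin{Prop}\label{prop:top}
Every homeomorphism of $\overline\Omega$ is a uniform limit of PL homeomorphisms. Given a closed polygonal disc or annulus, each of the following can be done by a PL homeomorphism supported in an arbitrarily small neighbourhood of it: pushing a boundary arc of the disc onto the complementary arc, moving one polygonal disc in the interior of the disc onto another, and pushing one boundary curve of the annulus onto the other.
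\end{Prop}

For small $|t|$ let $A^t$ and $B^t$ be obtained from $A$ and $B$ by shifting every edge outwards by the signed distance $t$. A region $D$ then turns into a region $D^t$. We fix PL homeomorphisms $\kappa_t$ of $\overline\Omega$ with $\kappa_t(D^t)=D$ for all regions $D$ of $T$.

The last tool is proved in Appendix~\ref{app:moser}.

\begin{Lem}\label{lem:moser}
Let $O$ be a connected polygonal domain with a fixed triangulation. Let $f>0$ be constant on each triangle and have mean $\bar f$. Then there is a PL homeomorphism $X_f$ of $\overline O$ with $\det\nabla X_f=f/\bar f$ and $|\nabla X_f|\le C$, where $C$ depends only on the triangulation. If any two adjacent triangles form a parallelogram, then also $|\nabla X_f-\mathrm{Id}|\le C\|f/\bar f-1\|_\infty$.
\end{Lem}

\section{Area balance}\label{sec:area}
A placement is \emph{strict} if $h(\overline A)\subset B$. If $h$ is any placement, then $\kappa_t\circ h$ is a strict placement for $t>0$, and $\omega(\kappa_t\circ h)\to\omega(h)$ as $t\to0$.

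Let $h$ be strict and set $G_j:=h^{-1}(B_j)$. The Jordan curves in $\partial A$ and $h^{-1}(\partial B)$ are pairwise disjoint. They cut $\Omega$ into cells of three types: the objects $A_i$, the sets $h^{-1}(V)$, and the components $\Gamma$ of the sets $G_j\setminus\overline A$. We call the latter \emph{gaps}. The cells are the vertices of a tree whose edges are the curves. Identities between sets are understood up to these curves.

For a gap $\Gamma$, let $P_\Gamma$ be the union of all branches of the tree that are attached to $\Gamma$ through a curve of $\partial A$. We define
\[
P_\Gamma':=h(P_\Gamma\cup\Gamma),\qquad a_\Gamma:=|P'_\Gamma|-|P_\Gamma| .
\]
The set $P_\Gamma$ is cut out by curves of $\partial A$ and is thus a union of regions of $R$. Likewise $P'_\Gamma$ is a union of regions of $T$. Hence $a_\Gamma$ belongs to a finite set that does not depend on $h$. It is the area that the gap would need for $\omega(h)$ to vanish, since
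\begin{equation}\label{eq:defect}
\big|\,|\Gamma|-a_\Gamma\big|=\big|\,|h^{-1}(P'_\Gamma)|-|P'_\Gamma|\,\big|\le\omega(h).
\end{equation}
If $\Gamma\subset U\cap G_j$, then the definitions and \eqref{eq:place} give
\begin{equation}\label{eq:gap}
P_\Gamma\cap U=\emptyset,\qquad B_j\subset P'_\Gamma,\qquad \int_{P'_\Gamma}\rho_T-\int_{P_\Gamma}\rho_R=\delta a_\Gamma .
\end{equation}

Every $G_j$ contains an object, so every gap has a boundary curve in $\partial A$. If it has none in $h^{-1}(\partial B)$, then $P'_\Gamma=\Omega$ and $a_\Gamma=|\Gamma|>0$. Thus a gap with $a_\Gamma=0$ has boundary curves of both kinds.

\begin{Lem}\label{lem:bal}
For every strict placement and all $U$ and $j$,
\[
\sum_{\Gamma\subset U}a_\Gamma+\sum_{h^{-1}(V)\subset U}|V|=|U|,\qquad \sum_{\Gamma\subset G_j}a_\Gamma+|A\cap G_j|=|B_j| .
\]
\end{Lem}

\begin{proof}
The sets $P_\Gamma$ with $\Gamma\subset U$ partition $\Omega\setminus U$. The corresponding sets $P'_\Gamma$, together with the $V$ in the first identity, partition $\Omega$. For $\Gamma\subset G_j$, the sets $\Omega\setminus P_\Gamma$ partition $\Omega\setminus(A\cap G_j)$, and the sets $\Omega\setminus P'_\Gamma$ partition $\Omega\setminus B_j$. In both cases we subtract the areas.
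\end{proof}

\begin{Lem}\label{lem:crit}
We have $\omega_*=0$ if and only if some strict placement has $a_\Gamma\ge0$ for all gaps. The value $0$ is attained if and only if, in addition, this placement can be chosen so that every gap with $a_\Gamma=0$ is an annulus.
\end{Lem}

\begin{proof}
Suppose $\omega_*=0$ and take a strict $h$ with $\omega(h)$ small. By \eqref{eq:defect} we have $a_\Gamma\ge-\omega(h)$. Since only finitely many values are possible, $a_\Gamma\ge0$. If some placement has $\omega(h)=0$, then the gaps of $\kappa_t\circ h$ satisfy $a_\Gamma=|\Gamma\cap h^{-1}(B)|$. When this vanishes, $\Gamma$ is a component of the collar $h^{-1}(B^t\setminus\overline B)$ and hence an annulus.

Conversely, let $h$ be strict with all $a_\Gamma\ge0$. By Lemma~\ref{lem:moser} we may precompose $h$ with a PL homeomorphism of each $\overline U$ so that the cells in $U$ receive arbitrary positive areas with sum $|U|$. By the first identity of Lemma~\ref{lem:bal}, these areas can be as close as we like to $a_\Gamma$ and $|V|$, respectively. The second identity then gives $\omega_*=0$.

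If all gaps with $a_\Gamma=0$ are annuli, we first remove each of them by pushing its curve in $h^{-1}(\partial B)$ onto its curve in $\partial A$. The result is still a placement. The remaining cells can be given exactly the areas $a_\Gamma>0$ and $|V|$, which yields $\omega=0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section we only use Assumption~\ref{ass1} and \eqref{eq:soft}. Let $m_0$ be the smallest non-zero value of $|\int_{A'}R-\int_{B_j}T|$, taken over all $j$ and all unions $A'$ of objects of $R$, including the empty one. Fix $\tau>0$ so small that the edge shifts are defined for $|t|\le2\tau$ and $\int_{A\setminus A^{-\tau}}R\le m_0/2$.

For $\phi\in\M_\delta$ let $N:=A\setminus\phi^{-1}(B)$ be the part of the objects that is turned into background. By \eqref{eq:cov} we have $\int_N\rho_R\le\delta|\Omega|$. With \eqref{eq:soft} this gives $|N|\le C(s+\delta s^{-\alpha})$ for small $s>0$, and we obtain
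\begin{equation}\label{eq:N}
|N\cap A^{-\tau}|\le C\delta,\qquad |N|\le C\delta^\beta,\quad \beta:=1/(1+\alpha).
\end{equation}
We repeatedly use the Poincar\'e inequality $\|f\|_{L^1}\le C\|\nabla f\|_{L^1}$, valid on a fixed connected polygonal domain for functions that vanish on a set of measure at least $c$.

\subsection{Tearing}
\begin{Lem}\label{lem:tear}
If $\delta I(\phi)$ is sufficiently small for some $\phi\in\M_\delta$, then a placement exists.
\end{Lem}

\begin{proof}
Put $\eta:=\sqrt{\delta I}$ and note that $\delta\le C\eta^2$. Choose smooth functions $0\le v_j\le1$ with $v_j=1$ on $B_j$ and $v_j=0$ outside $B_j^\tau$, and let $v=(v_j)_j$. Since $\nabla v=0$ on $B$, the Cauchy--Schwarz inequality and \eqref{eq:N} give
\[
\int_{A^{-\tau}}|\nabla(v\circ\phi)|\le C\int_{N\cap A^{-\tau}}|\nabla\phi|\le C\eta .
\]
For each $i$, some object $B_{\sigma(i)}$ receives a subset of $A_i^{-\tau}$ of measure at least $c$. On this subset $v\circ\phi$ equals the unit vector $e_{\sigma(i)}$. Hence
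\begin{equation}\label{eq:w11}
\|v\circ\phi-e_{\sigma(i)}\|_{W^{1,1}(A_i^{-\tau})}\le C\eta .
\end{equation}
Inserting this into $\int v_j\rho_T=\int(v_j\circ\phi)\rho_R$, we see that the two sides of
\begin{equation}\label{eq:mass}
\sum_{\sigma(i)=j}\int_{A_i}R=\int_{B_j}T
\end{equation}
differ by at most $m_0/2+C\eta<m_0$. They are therefore equal.

By \eqref{eq:w11} and Fubini's theorem there is $t\in(\tau,2\tau)$ such that, for all $i$, the restriction of $v\circ\phi-e_{\sigma(i)}$ to $\partial A_i^{-t}$ has $W^{1,1}$ norm at most $C\eta$. Its supremum is then less than one, so $\phi(\partial A_i^{-t})\subset B^\tau_{\sigma(i)}$. For $k\ne\sigma(i)$, the connected set $\overline{B_k^\tau}$ thus either lies in $\phi(A_i^{-t})$ or misses its closure. The first alternative is impossible, since \eqref{eq:w11} would give $m_0\le\int_{B_k}T\le C\eta$. We approximate $\phi$ by a PL homeomorphism and undo the edge shifts on both sides. This gives a PL homeomorphism $h$ with
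\begin{equation}\label{eq:star}
h(\partial A_i)\subset B_{\sigma(i)},\qquad h(\overline{A_i})\cap\overline{B_k}=\emptyset\quad\text{for }k\ne\sigma(i).
\end{equation}

Suppose that $h(\overline{A_i})\not\subset B_j$, where $j=\sigma(i)$. Then $h(\overline{A_i})$ meets the closure of some background region $V$, and \eqref{eq:star} forces $\overline V\subset h(A_i)$. So $V$ does not touch $\partial\Omega$ and borders only $B_j$, which means that it is a disc. Join $\overline V$ by a polygonal arc in $B_j$ to a point outside $h(\overline A)$. Such points exist near $h(\partial A_i)$. Let $\Delta\subset B_j\cup\overline V$ be a disc neighbourhood of the union of $\overline V$ and this arc. There is a PL homeomorphism $g$, supported in $\Delta$, that moves $\overline V$ off $h(\overline A)$.

The map $g^{-1}\circ h$ still satisfies \eqref{eq:star}, and its image of $\overline A$ misses $\overline V$. No other background region is affected. After finitely many such steps, $h(\overline{A_i})\subset B_{\sigma(i)}$ for all $i$. By \eqref{eq:mass}, $h$ is a placement.
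\end{proof}

\subsection{Cavitation}
\begin{Lem}\label{lem:cav}
There is $C_1$ with the following property. If $\phi\in\M_\delta$ and $C_1\sqrt{I/L}\le t\le\tau$, then $\phi(\overline A)\subset B^t$, the map $\kappa_t\circ\phi$ satisfies \eqref{eq:place}, and $\omega_*\le Ct$.
\end{Lem}

\begin{proof}
By \eqref{eq:N}, every point of $\overline A$ lies within $C\delta^{\beta/2}$ of a point that is mapped into $B$. Proposition~\ref{prop:sob}(ii) gives $\phi(\overline A)\subset B^t$. Hence, for every region $D$, the set $F:=\phi^{-1}(D^t)$ meets $A$ in a union of objects. By \eqref{eq:cov},
\[
(1-\delta)\Big(\int_FR-\int_DT\Big)=\delta\big(|D^t|-|F|\big).
\]
The bracket on the left is either zero or at least $m_0$ in absolute value, so it is zero. This proves \eqref{eq:place}, and also $|F|=|D^t|=|D|+O(t)$.

Let $h_n$ be PL homeomorphisms converging uniformly to $\kappa_t\circ\phi$. For large $n$ they are strict placements. Since $\partial F$ is a null set, $|h_n^{-1}(D)|\to|F|$. Thus $\omega_*\le Ct$.
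\end{proof}

\subsection{Merging}
\begin{Lem}\label{lem:merge}
If $I(\phi)/\sqrt L$ is sufficiently small for some $\phi\in\M_\delta$, then there is a placement with $\omega(h)=0$.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:cav}, the map $g:=\kappa_\tau\circ\phi$ is a strict placement, except that it need not be PL. Its cells and the numbers $a_\Gamma$ are defined as in Section~\ref{sec:area}, and \eqref{eq:gap} holds. A sufficiently close PL approximation of $g$ has the same tree of cells and the same $a_\Gamma$. It is therefore enough to verify the conditions of Lemma~\ref{lem:crit} for $g$.

\emph{Step 1: little background is created.} We split $|\phi(N)|=\int_NJ$ at the level $J=\delta^{-\beta/2}$. Using \eqref{eq:N}, Proposition~\ref{prop:sob}(iii) and $2|\Omega|\le I\le\sqrt L$, we get
\begin{equation}\label{eq:small}
|\phi(N)|\le C\delta^{\beta/2}+\frac{CI}{\log(\delta^{-\beta/2}/I)}\le \frac{CI}L,\qquad
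\int_N|\nabla\phi|\le C\delta^{\beta/2}\sqrt I\le\frac{CI}L .
\end{equation}
Suppose $g^{-1}(V)=\psi(V^\tau)$ lies in $U$. Choose a smooth $w$ that equals $0$ on $U$ and $1$ on the other background regions of $R$. Then $w\circ\psi$ vanishes on $V^\tau$, and its gradient vanishes a.e.\ in $V\setminus\phi(N)$. The Poincar\'e inequality in $V$, \eqref{eq:cov} and \eqref{eq:small} yield
\begin{equation}\label{eq:V}
|V\setminus\phi(U)|\le|\phi(N)|+\int_V|w\circ\psi|\le|\phi(N)|+C\int_N|\nabla\phi|\le \frac{CI}L .
\end{equation}

\emph{Step 2: the absorbed area.} Let $\Gamma\subset U\cap g^{-1}(B_j)$ be a gap and put $M:=U\cap\phi^{-1}(B_j)$. By \eqref{eq:gap} and \eqref{eq:cov},
\[
\delta a_\Gamma=\int_{P'_\Gamma\setminus\phi(P_\Gamma)}\rho_T-\int_{\phi(P_\Gamma)\setminus P'_\Gamma}\rho_T .
\]
The first domain contains $\phi(M)$, so the first integral is at least $\delta|M|$. The second domain misses $\phi(U)$ and lies in $\kappa_\tau^{-1}(P'_\Gamma)\setminus P'_\Gamma$. The latter set consists of collars in those regions $V$ for which $g^{-1}(V)$ is adjacent to $\Gamma$. These satisfy $g^{-1}(V)\subset U$, so \eqref{eq:V} gives
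\begin{equation}\label{eq:aM}
a_\Gamma\ge|M|-CI/L .
\end{equation}
Since $I/L\le L^{-1/2}$ and $a_\Gamma$ lies in a fixed finite set, it follows that $a_\Gamma\ge0$.

\emph{Step 3: the cost of a seam.} Suppose that $\Gamma$ has at least three boundary curves, so that two of them are of the same kind. We claim that $\int_M|\nabla\phi|\ge c$.

If both curves lie in $g^{-1}(\partial B)$, they border cells $g^{-1}(V_1),g^{-1}(V_2)\subset U$, where $V_1$ and $V_2$ lie in different components of $\R^2\setminus B_j$. Choose a smooth $v$ with $\nabla v=0$ outside $B_j$, $v=0$ on $V_1$ and $v=1$ on $V_2$. The two cells have the fixed areas $|V_1^\tau|$ and $|V_2^\tau|$. The Poincar\'e inequality in $U$ gives
\[
c\le\int_U|\nabla(v\circ\phi)|\le C\int_M|\nabla\phi| .
\]

If both curves lie in $\partial A$, they border objects $A_1,A_2\subset g^{-1}(B_j)$ in different components of $\R^2\setminus U$. Choose a smooth $w$ with $\nabla w=0$ outside $U$, $w=0$ on $A_1$ and $w=1$ on $A_2$. For $k=1,2$, the set $\phi(A_k)\cap B_j$ has $\rho_T$-mass at least $\int_{A_k}\rho_R-\delta|\Omega|$, and hence area at least $c$. The Poincar\'e inequality in $B_j$ and \eqref{eq:cov} give
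\[
c\le\int_{B_j}|\nabla(w\circ\psi)|\le C\int_{\phi(M)}|\nabla\psi|=C\int_M|\nabla\phi| .
\]

This proves the claim, and the Cauchy--Schwarz inequality yields $|M|\ge c/I$. By \eqref{eq:aM} we obtain $a_\Gamma\ge c/I-CI/L$, which is positive when $I/\sqrt L$ is small. Thus a gap with $a_\Gamma=0$ has exactly two boundary curves, and Lemma~\ref{lem:crit} applies.
\end{proof}

\section{Upper bounds}\label{sec:upper}
We now use Assumption~\ref{ass2}. A bi-Lipschitz map $X$ \emph{carries} a density $f$ to a density $g$ if $\det(\nabla X)\,g\circ X=f$ a.e. A density is \emph{simple} if it is positive and constant on the triangles of a triangulation that does not depend on $\delta$.

\subsection{Redistribution inside regions}
Let $f$ and $g$ be simple densities of equal mass on a region, with $\max g\le C\min g$ there. By Lemma~\ref{lem:moser}, the map $X_g^{-1}\circ X_f$ carries $f$ to $g$ and has a uniformly bounded gradient. No lower bound on $f$ is needed. We apply this region by region to a simple density $\nu$ on $\Omega$.
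\begin{enumerate}
\item[(Y)] Let $h$ be a fixed PL homeomorphism with $\int_{h^{-1}(D)}\nu=\int_D\rho_T$ for all $D$. Following $h$ by a redistribution in each $D$ gives a map $Y$ that carries $\nu$ to $\rho_T$, with $|\nabla Y|\le C$.
\item[(X)] If $\nu$ and $\rho_R$ have equal mass on each region of $R$, we obtain a map $X$ that preserves these regions and carries $\nu$ to $\rho_R$, with $|\nabla X|\le C$.
\end{enumerate}
In (X) we have $\det\nabla X\ge c\,\nu/\rho_R$. Hence every bi-Lipschitz map $F$ satisfies
\begin{equation}\label{eq:comp}
I(F\circ X^{-1})=\int_\Omega\frac{|\nabla F\operatorname{adj}\nabla X|^2}{\det\nabla X}\le C\int_\Omega|\nabla F|^2\,\frac{\rho_R}{\nu}.
\end{equation}

\subsection{Transfer across a contour}
Let $Q=(-1,1)^2$ and $Q^\pm=Q\cap\{\pm x_2>0\}$. We write $(p,q)$ for the density equal to $p$ on $Q^-$ and $q$ on $Q^+$. The next lemma is proved in Appendix~\ref{app:cav}. We apply it in rotated copies of $Q$ of small but fixed size.

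\begin{Lem}\label{lem:transfer}
Let $K\ge1$, $p,q\in[1/K,K]$, $0<\eps\le K$ and $\delta<\delta_0(K)$. There is a bi-Lipschitz homeomorphism $Z$ of $\overline Q$ that carries $(p,\delta q)$ to $(p-\delta\eps,\delta q+\delta\eps)$ and satisfies
\[
\int_Q|\nabla Z|^2\le C(K)(1+\eps L).
\]
\end{Lem}

\subsection{The four constructions}
\begin{Lem}\label{lem:upper}
There is a bi-Lipschitz $\phi\in\M_\delta$ with
\begin{enumerate}[\rm(i)]
\item $I(\phi)\le C$, if some placement has $\omega(h)=0$;
\item $I(\phi)\le C\sqrt L$, if $\omega_*=0$;
\item $I(\phi)\le CL$, if $\omega_*<\infty$;
\item $I(\phi)\le C/\delta$ in all cases.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The density $\nu=\rho_R$ satisfies the hypothesis of (Y), and we take $\phi=Y$.

(ii) By Lemma~\ref{lem:crit} there is a strict placement with all $a_\Gamma\ge0$. In each gap with $a_\Gamma=0$, choose a narrow polygonal strip running from a segment of $h^{-1}(\partial B)$ to a segment of $\partial A$, and push the former segment across the strip. This gives a new placement, still called $h$, in which the strip has passed from the gap to the adjacent cell $h^{-1}(V)$. That cell now borders $A$ along a segment, which we call a \emph{window}. We keep the names $\Gamma$ and the numbers $a_\Gamma$ for what remains of the gaps.

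Let $\eps=L^{-1/2}$, and let $n_V$ be the number of windows of $h^{-1}(V)$. Set $\nu=\rho_R$ on $A$. On each of the other cells let $\nu$ be constant, with
\[
\int_\Gamma\nu=\begin{cases}\delta a_\Gamma&\text{if }a_\Gamma>0,\\ \delta\eps&\text{if }a_\Gamma=0,\end{cases}
\qquad\int_{h^{-1}(V)}\nu=\delta(|V|-n_V\eps).
\]
By the first identity of Lemma~\ref{lem:bal}, (X) applies to $\nu$.

At each window choose a small square with one half in $h^{-1}(V)$ and the other half in a part of $A$ where $R$ is constant. We take these squares disjoint. By Lemma~\ref{lem:transfer} there is a map $Z$, equal to the identity outside the squares, that moves the mass $\delta\eps$ out of $A$ through each window. It carries $\nu$ to a simple density $\nu'$. This density has mass $\delta|V|$ on each $h^{-1}(V)$. By \eqref{eq:place} and the second identity of Lemma~\ref{lem:bal}, it has mass $\int_{B_j}\rho_T$ on each $h^{-1}(B_j)$. So (Y) applies to $\nu'$, and $\phi:=Y\circ Z\circ X^{-1}$ belongs to $\M_\delta$.

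On the gaps with $a_\Gamma=0$ we have $Z=id$ and $\rho_R/\nu\le C/\eps$. Elsewhere $\rho_R/\nu\le C$. Therefore \eqref{eq:comp} gives
\[
I(\phi)\le C(1/\eps+1+\eps L)\le C\sqrt L .
\]

(iii) Fix a strict placement and a number $m>\max_\Gamma|a_\Gamma|$. For each gap choose a small square with one half in the gap and the other half in a part of an adjacent object where $R$ is constant. Using Lemma~\ref{lem:transfer}, move the mass $\delta m$ from that object into the gap. The resulting map $Z$ carries $\rho_R$ to a simple density $\tilde\rho$, and $I(Z)\le CL$.

Let $\nu=\tilde\rho$ on $A$. On each gap let $\nu$ be constant with mass $\delta(a_\Gamma+m)$, and on each $h^{-1}(V)$ constant with mass $\delta|V|$. By Lemma~\ref{lem:bal}, $\nu$ and $\tilde\rho$ have equal mass on each $U$. Since $\nu/\delta$ is a fixed positive function there, a map $X'$ with $|\nabla X'|\le C$ carries $\tilde\rho$ to $\nu$. Again by Lemma~\ref{lem:bal}, (Y) applies to $\nu$. Then $\phi:=Y\circ X'\circ Z$ belongs to $\M_\delta$, and $I(\phi)\le CI(Z)\le CL$.

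(iv) PL homeomorphisms act transitively on finite tuples of distinct points of $\Omega$. So there is an $h$ such that every region $O$ of $R$ meets every $h^{-1}(D)$. Let $m_O=\int_O\rho_R$ and $m_D=\int_D\rho_T$. Take $\nu$ constant on each $O\cap h^{-1}(D)$, with mass $m_Om_D/\int_\Omega\rho_R$. Then both (X) and (Y) apply. Since $\rho_R\le Cm_O$ on $O$ and $m_D\ge c\delta$, we have $\rho_R/\nu\le C/\delta$. By \eqref{eq:comp}, the map $\phi:=Y\circ X^{-1}$ has the required energy.
\end{proof}

The main result now follows.

\begin{proof}[Proof of Theorem \ref{thm}]
By \eqref{eq:red} it suffices to estimate $I$ on $\M_\delta$. The upper bounds are Lemma~\ref{lem:upper}. For the lower bounds, we always have $I\ge2|\Omega|$. If no placement has $\omega(h)=0$, then $I\ge c\sqrt L$ by Lemma~\ref{lem:merge}. If $\omega_*>0$, we fix $t$ so small that the conclusion $\omega_*\le Ct$ of Lemma~\ref{lem:cav} fails, and obtain $I\ge cL$. If $\omega_*=\infty$, then $I\ge c/\delta$ by Lemma~\ref{lem:tear}.
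\end{proof}

\begin{Rem}
In Lemma~\ref{lem:cav} the energy is used only to obtain $\phi(\overline A)\subset B^t$. So if $\omega_*>0$, every $\phi\in\M_\delta$ sends some point of $\overline A$ to distance at least $c$ from $B$. Under Assumption~\ref{ass2} there are then points with $|x-y|\le C\sqrt\delta$ and $|\phi(x)-\phi(y)|\ge c$. In the last two regimes, therefore, no choice of objective functional can make the registration maps equicontinuous as $\delta\to0$.
\end{Rem}

\section{Examples}\label{sec:ex}
Discs and annuli below are polygonal sets of that topological type. Their shapes and positions play no role.

\subsection{Elementary changes of shape (Ex1)}
In the first three rows of the following table, a strict placement has a single gap, and $a_\Gamma=|B|-|A|$ by Lemma~\ref{lem:bal}. This gap is an annulus in the first row and has three boundary curves in the next two. In the last row there is no placement. Lemma~\ref{lem:crit} and Theorem~\ref{thm} give the order of $E(\delta)$.

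\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ccc}
$A$ & $B$ & $|B|>|A|$ & $|B|=|A|$ & $|B|<|A|$\\ \hline
disc & disc & $1$ & $1$ & $L$\\
two discs & disc & $1$ & $\sqrt L$ & $L$\\
disc & annulus & $1$ & $\sqrt L$ & $L$\\
disc & two discs & $1/\delta$ & $1/\delta$ & $1/\delta$
\end{tabular}
\end{center}

Binary images belong to the middle column. The table shows that a change of topology need not cause divergence, whereas mere shrinkage does.

If $A$ is an annulus with hole $H$ and $B$ is a disc, there are two gaps. One is $H$, with $a_\Gamma=|H|$. The other is an annulus with $a_\Gamma=|B|-|A|-|H|$. The energy is thus bounded if $|B|\ge|A|+|H|$. Otherwise, and in particular for binary images, it is of order $L$.

\subsection{Several objects (Ex2)}
Let $R$ show $n$ squares with positive integer masses $w_1,\dots,w_n$. Let $T$ show two squares, each with mass $\frac12\sum w_i$ and area larger than $|A|$. If the $w_i$ can be divided into two groups of equal sum, there is a strict placement with all $a_\Gamma>0$, and $E(\delta)\asymp1$. Otherwise $E(\delta)\asymp1/\delta$. Deciding whether the energy stays bounded thus contains the partition problem and is NP-hard.

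\section{Conclusion}\label{sec:concl}
The intensity floor $\delta$ is a genuine parameter of elastic registration with exact mass preservation. The optimal energy stays bounded precisely when the reference objects can be placed inside the template objects so that every region receives both its correct mass and its correct area. Otherwise it diverges at one of three rates, and the regime does not depend on the Lam\'e constants. For images with soft edges we have proved only the lower bounds. Contours that touch at a point, the leading constants and the three-dimensional case are not treated here.

\begin{appendix}
\section{Explicit constructions}\label{app}

\subsection{Proof of Lemma \ref{lem:moser}}\label{app:moser}
As in \cite[Theorem 3]{K}, we pass mass between adjacent triangles $\Delta=[p,q,r]$ and $\Delta'=[p,q,r']$. Let $m$ be the midpoint of $[p,q]$, and suppose first that $r,m,r'$ are collinear, as they are in a parallelogram. Move $m$ to any point of the open segment $(r,r')$, keep $p,q,r,r'$ fixed, and extend affinely to the four triangles around $m$.

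This homeomorphism fixes the boundary of $\Delta\cup\Delta'$. Its Jacobian is a constant $s$ on $\Delta$ and a constant $s'$ on $\Delta'$, and every positive pair with weighted mean one occurs. On each of the four triangles its gradient is an affine function of $s$. So it differs from $\mathrm{Id}$ by at most $C|s-1|$, which is bounded. In the general case we conjugate by the map that fixes $\Delta$ and shears $\Delta'$ parallel to $[p,q]$ until $r,m,r'$ are collinear. The Jacobians are unchanged and the gradient remains bounded.

We can thus \emph{average} any two adjacent values of a density by a map with bounded gradient. Following this by an inverse averaging, we can replace them by any positive pair of the same mass. The gradient of such an \emph{exchange} is bounded in terms of the ratio of the two new values.

Normalize $\bar f=1$ and fix a spanning tree of the adjacency graph of the triangles. A \emph{sweep} from $f$ to a density $g$ of equal mass removes the leaves of the tree one at a time. Each leaf is first given its target value by an exchange with its neighbour. All intermediate densities are within $C\|f-g\|_\infty$ of $g$. Hence the sweep is possible when $\|f-g\|_\infty$ is small compared with $\min g$. Taking $g=1$ proves the lemma, including the second estimate, when $\|f-1\|_\infty$ is small.

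For the remaining $f$ it suffices to bound the gradient. We have $f\le C$, and $f\ge1$ on some triangle. Starting there, we average successively along the edges of the tree, moving away from that triangle. This produces a density $f_1$ with $c\le f_1\le C$. The segment from $f_1$ to the constant $1$ can be divided into a fixed number of steps, each short enough for a sweep. Altogether we have composed a bounded number of maps with bounded gradients. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:cav}
We may assume $K\ge4$. Suppose first that $1\le\eps\le K$, and put $r_0:=\sqrt{\delta\eps/p}<1/2$. Let $\gamma\ge0$ be determined by $\gamma(0)=0$, $\gamma(r_0)=1/2$, $\gamma(1)=1$ and the condition that $\gamma^2$ is affine in $r^2$ on $[0,r_0]$ and on $[r_0,1]$. With $r=\max(|x_1|,|x_2|)$ we define
\[
Z_1(x):=\gamma(r)\,x/r .
\]
This map is bi-Lipschitz and preserves $Q^\pm$. Since $|\nabla Z_1|\le C/\max(r,r_0)$, we have $\int_Q|\nabla Z_1|^2\le CL$. Its Jacobian $\gamma\gamma'/r$ is constant for $r<r_0$ and for $r>r_0$. Hence it carries $(p,\delta q)$ to a density that is constant on each of the four sets $\frac12Q^\pm$ and $Q^\pm\setminus\frac12\overline Q$.

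The mass on $Q^-\setminus\frac12\overline Q$ is $p(1-r_0^2)|Q^-|=(p-\delta\eps)|Q^-|$. We apply a fixed PL homeomorphism of $\overline Q$ that maps this set onto $Q^-$, and then make the density constant on each half by Lemma~\ref{lem:moser}. Both steps have bounded gradients. The composition $Z$ produces $(p-\delta\eps,\delta q+\delta\eps)$ and satisfies $\int_Q|\nabla Z|^2\le CL$.

Now let $\eps<1$ and write $\eps=4^{-n}\eps_0$ with $1\le\eps_0<4$. Apply the map for $\eps_0$, rescaled to $2^{-n}Q$ and extended by the identity. Its Dirichlet integral is at most $C(1+4^{-n}L)$. For $k=1,\dots,n$ in turn, make the density constant on each half of $2^{k-n}Q$. Before step $k$ the density equals
\[
(p-4^{1-k}\delta\eps_0,\ \delta q+4^{1-k}\delta\eps_0)\quad\text{on }2^{k-1-n}Q,
\]
and $(p,\delta q)$ elsewhere. Its relative variation on each half is therefore at most $C4^{-k}$. We triangulate both halves by the square grid of mesh $2^{k-1-n}$ with parallel diagonals. By the second estimate of Lemma~\ref{lem:moser}, which is scale invariant, step $k$ has Lipschitz constant at most $1+C4^{-k}$. The product of these constants is bounded independently of $n$. The composition thus has Dirichlet integral at most $C(1+\eps L)$ and produces the required density. \qed
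\end{appendix}

\begin{thebibliography}{99}

\bibitem{CCDD} R.~Cornish, A.~Caterini, G.~Deligiannidis, and A.~Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.

\bibitem{DM} B.~Dacorogna and J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:1--26, 1990.

\bibitem{DLS} L.~De Pascale, J.~Louet, and F.~Santambrogio. The Monge problem with vanishing gradient penalization: vortices and asymptotic profile. \emph{J. Math. Pures Appl.}, 106:237--279, 2016.

\bibitem{GKL} A.~Guerra, L.~Koch, and S.~Lindberg. Energy minimisers with prescribed Jacobian. arXiv:2012.10132, 2020.

\bibitem{HS} D.~Henao and S.~Serfaty. Energy estimates and cavity interaction for a critical-exponent cavitation model. \emph{Comm. Pure Appl. Math.}, 66:1028--1101, 2013.

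\bibitem{HK} S.~Hencl and P.~Koskela. \emph{Lectures on Mappings of Finite Distortion}. Lecture Notes in Mathematics 2096, Springer, 2014.

\bibitem{HP} A.~Henriques and I.~Pak. Volume-preserving PL-maps between polyhedra. Preprint, 2004.

\bibitem{IS} T.~Iwaniec and V.~\v{S}ver\'ak. On mappings with integrable dilatation. \emph{Proc. Amer. Math. Soc.}, 118:181--188, 1993.

\bibitem{K} G.~Kuperberg. A volume-preserving counterexample to the Seifert conjecture. \emph{Comment. Math. Helv.}, 71:70--97, 1996.

\bibitem{Mo} E.E.~Moise. \emph{Geometric Topology in Dimensions 2 and 3}. Springer, 1977.

\bibitem{Mu} S.~M\"uller. Higher integrability of determinants and weak convergence in $L^1$. \emph{J. Reine Angew. Math.}, 412:20--34, 1990.

\bibitem{RS} C.P.~Rourke and B.J.~Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.

\bibitem{VNRC} A.~Verine, B.~Negrevergne, F.~Rossi, and Y.~Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.

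\bibitem{W} J.~Wlaz\l{}o, R.~Fe\ss{}ler, R.~Pinnau, N.~Siedow, and O.~Tse. Elastic image registration with exact mass preservation. arXiv:1609.04043, 2016.

\end{thebibliography}

\end{document}
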